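# A Short Convergence Proof for Lipschitz Quasi Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shirodkar and Meyn showed that quasi-stochastic approximation converges from every initial condition. They assume Lipschitz vector fields, an $O(1/t)$ ergodic bound with linear growth in the state, a non-integrable gain that decreases to zero, and a globally asymptotically stable averaged ODE with a Lipschitz Lyapunov function. This paper gives a shorter proof under the same assumptions. Two elementary estimates are added to obtain one contraction inequality, which yields boundedness and convergence together. No preliminary stability theorem for the algorithm is needed.**

## I. Introduction

Stochastic approximation, which goes back to Robbins and Monro [9], locates a zero of a function $\bar f\colon\mathbb R^d\to\mathbb R^d$ from noisy evaluations. In quasi-stochastic approximation (QSA) the noise is replaced by a deterministic signal $\boldsymbol\xi$, such as a sum of sinusoids, and the estimate evolves according to

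$$\tfrac{d}{dt}\vartheta(t)=a(t)f(\vartheta(t),\xi(t)).\tag{1}$$

Here $\boldsymbol a$ is a vanishing gain, and $\bar f(x)$ is the time average of $f(x,\xi(t))$. The algorithm is designed to imitate the averaged ODE

$$\tfrac{d}{du}\bar\theta(u)=\bar f(\bar\theta(u)).\tag{2}$$

We write $\Phi_u(x)$ for the solution to (2) at time $u$ with initial condition $x$.

The main theorem of Shirodkar and Meyn [11, Theorems 2.1 and 2.7] states that every solution to (1) is ultimately bounded and converges to the equilibrium $\vartheta^*$ of (2). It holds under the stability, ergodicity, Lipschitz and gain conditions (A1)–(A5) recalled below.

Their proof has two stages and uses six lemmas. In the first stage, a short-horizon comparison with (2) transfers a Lyapunov drift condition to the algorithm, and a hitting-time argument gives boundedness. In the second, boundedness is used to make another comparison with (2), now over arbitrary finite horizons. The later treatments in [1], [4] and [7, Chapter 4] also prove boundedness first and deduce convergence from it. The same order is customary for stochastic algorithms [2], [3], [6].

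The two stages can be replaced by one if every error is measured relative to one plus the size of the state. Take $\vartheta^*=0$, and let $\boldsymbol\theta$ denote the solution to (1) on the time scale of (2). Under (A1)–(A5), for each $\delta>0$ we find a horizon $T$ such that

$$\begin{aligned}
\|\Phi_T(x)\|&\le\delta(1+\|x\|) &&\text{for all } x\in\mathbb R^d,\\
\|\theta(s+T)-\Phi_T(\theta(s))\|&\le\delta(1+\|\theta(s)\|)&&\text{for all large } s.
\end{aligned}$$

Adding these gives $\|\theta(s+T)\|\le2\delta(1+\|\theta(s)\|)$, and convergence follows because $\delta$ is arbitrary. The first inequality involves only the averaged ODE, so the Lyapunov function is never evaluated along the algorithm. The second is proved by evaluating the noise along the averaged solution, so no prior bound on the algorithm is required.

The individual techniques have a history. Contraction over a fixed horizon, for large states, is the idea behind the Borkar–Meyn stability theorem [3], which is adapted to QSA in [4], [5]. Geometric decay of the averaged flow outside a ball, and ergodic errors normalized by $1+\|x\|$, both appear in [5]. Freezing the averaged solution on a partition is a classical device of averaging theory (see [10] for this theory), and averaging and finite-horizon comparison are used to obtain semi-global practical stability in [8], [12]. The bound (8) below is a form of Abel's inequality, and corresponds to [11, Lemma 2.3]. The contribution here is to express the two stability assumptions as a single inequality on all of $\mathbb R^d$, and to match it with an averaging estimate of the same form.

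Section II contains the proof. For completeness, Section III recalls a short derivation of the $1/t$ rate for a linear model with gain $1/(1+t)$ and eigenvalues to the left of $-1$. Section IV concludes, and the Appendix records two textbook facts about ODEs.

## II. Convergence of QSA

The assumptions are those of [11].

**(A1)** The point $\vartheta^*$ is a globally asymptotically stable equilibrium of (2): it is Lyapunov stable and attracts every solution.

**(A2)** There are a continuous $V\colon\mathbb R^d\to\mathbb R_+$ and $c_0>0$ such that
$$V(\Phi_T(x))-V(x)\le-T\|x\|,\qquad 0\le T\le1,\quad\|x\|>c_0 .$$

**(A3)** The signal $\boldsymbol\xi$ evolves in a compact subset of $\mathbb R^m$, and for some $b_0<\infty$,
$$\Big\|\int_0^t\big[f(x,\xi(r))-\bar f(x)\big]\,dr\Big\|\le b_0(1+\|x\|),\qquad x\in\mathbb R^d,\quad t>0 .$$

**(A4)** The functions $V$, $\bar f$ and $f(\,\cdot\,,\xi)$ have a common Lipschitz constant $\ell$, independent of $\xi$. We may take $\ell\ge1$.

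**(A5)** The gain is non-negative and non-increasing, with $a(t)\to0$ and $\int_0^\infty a(t)\,dt=\infty$.

Assumption (A3) presupposes that $f(x,\xi(\cdot))$ is locally integrable. Together with (A4), this ensures that (1) has a unique locally absolutely continuous solution on $[0,\infty)$ for each initial condition.

**Theorem 2.1:** *Under (A1)–(A5), $\vartheta(t)\to\vartheta^*$ as $t\to\infty$, for every initial condition. In particular, every solution eventually remains in the ball $\|x\|\le1+\|\vartheta^*\|$.*

We begin with two reductions. First, (A2) with $T=1$ gives a constant $K>0$ such that

$$V(\Phi_1(x))\le V(x)-\|x\|+K\qquad\text{for all }x\in\mathbb R^d,\tag{3}$$

since $V(\Phi_1(x))-V(x)+\|x\|$ is continuous, and hence bounded on $\|x\|\le c_0$. This is our only use of (A2). Moving the origin preserves (3) and the remaining assumptions, up to the values of $K$ and $b_0$. We therefore assume $\vartheta^*=0$, so that $\|\bar f(x)\|\le\ell\|x\|$.

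Second, (A5) forces $\boldsymbol a$ to be positive, so $g(t):=\int_0^ta(r)\,dr$ is an increasing bijection of $[0,\infty)$. Put $\theta(u):=\vartheta(g^{-1}(u))$ and $F(x,u):=f(x,\xi(g^{-1}(u)))$. A change of variables in (1) gives

$$\theta(r)=\theta(s)+\int_s^rF(\theta(u),u)\,du,\qquad 0\le s\le r.\tag{4}$$

It suffices to show that $\theta(u)\to0$.

### A. Stability of the averaged ODE

**Lemma 2.2:** *Under (A1), (A2) and (A4), for each $\delta>0$ there is $T>0$ such that*

$$\|\Phi_T(x)\|\le\delta(1+\|x\|)\qquad\text{for all }x\in\mathbb R^d.\tag{5}$$

*Proof:* Enlarge $K$ so that $V(0)\le\ell K$. Then $V(x)\le\ell(\|x\|+K)$, and (3) implies

$$V(\Phi_1(x))\le\rho V(x)+2K,\qquad\rho:=1-1/\ell\in[0,1).$$

Because $V\ge0$, (3) also implies $\|y\|\le V(y)+K$ for every $y$. Hence, for integers $n\ge1$,

$$\|\Phi_n(x)\|\le V(\Phi_n(x))+K\le\rho^nV(x)+2\ell K+K\le\ell\rho^n\|x\|+4\ell K .$$

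If $\ell\rho^n\le\delta/2$, the right side is at most $\delta\|x\|$ whenever $\|x\|\ge8\ell K/\delta$. On the ball $\|x\|\le8\ell K/\delta$, (A1) gives $\Phi_n\to0$ uniformly (Appendix B). So (5) holds with $T=n$ for all large $n$. ∎

### B. Convergence

**Lemma 2.3:** *Suppose (A3)–(A5) hold and $\bar f(0)=0$. For each $T>0$ and $\delta>0$ there is $s_0$, independent of the initial condition, such that*

$$\|\theta(s+T)-\Phi_T(\theta(s))\|\le\delta(1+\|\theta(s)\|),\qquad s\ge s_0.\tag{6}$$

*Proof:* Fix $s\ge0$, and let $\bar\theta(u):=\Phi_{u-s}(\theta(s))$ for $s\le u\le s+T$. The function $\tilde F(x,u):=F(x,u)-\bar f(x)$ is $2\ell$-Lipschitz in $x$. By (2) and (4),

$$\begin{aligned}
\theta(r)-\bar\theta(r)&=\int_s^r\big[F(\theta(u),u)-F(\bar\theta(u),u)\big]\,du+E(r),\\
E(r)&:=\int_s^r\tilde F(\bar\theta(u),u)\,du .
\end{aligned}$$

Gronwall's inequality gives

$$\|\theta(s+T)-\bar\theta(s+T)\|\le e^{\ell T}\max_{s\le r\le s+T}\|E(r)\|.\tag{7}$$

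To bound $E$, first hold the state fixed. Let $\varepsilon(s):=a(g^{-1}(s))$, which tends to zero as $s\to\infty$. For a bounded interval $I\subset[s,\infty)$, put $J=g^{-1}(I)$. On $J$ we have $a(t)=\int_0^{\varepsilon(s)}\mathbf 1\{a(t)>y\}\,dy$, so by a change of variables and Fubini's theorem,

$$\int_I\tilde F(x,u)\,du=\int_0^{\varepsilon(s)}\int_{\{t\in J:\;a(t)>y\}}\big[f(x,\xi(t))-\bar f(x)\big]\,dt\,dy .$$

The inner domain is an interval because $\boldsymbol a$ is monotone. Applying (A3) at its two endpoints,

$$\Big\|\int_I\tilde F(x,u)\,du\Big\|\le2b_0\,\varepsilon(s)(1+\|x\|).\tag{8}$$

Now let $M:=e^{\ell T}(1+\|\theta(s)\|)$. On $[s,s+T]$ we have $1+\|\bar\theta\|\le M$ and $\|\frac{d}{du}\bar\theta\|\le\ell M$ (Appendix A). Cut $[s,r]$ into $n$ equal intervals, and on each one replace $\bar\theta$ by its value at the left endpoint. This moves $\bar\theta$ by at most $\ell MT/n$, and so changes $E(r)$ by at most $2\ell^2MT^2/n$. Each of the $n$ resulting integrals is at most $2b_0\varepsilon(s)M$ in norm, by (8). Substituting in (7),

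$$\|\theta(s+T)-\Phi_T(\theta(s))\|\le2e^{2\ell T}\Big(\frac{\ell^2T^2}{n}+n\,b_0\,\varepsilon(s)\Big)(1+\|\theta(s)\|).\tag{9}$$

Choosing $n$ large, and then $s_0$ large, gives (6). ∎

*Proof of Theorem 2.1:* Fix $q\in(0,1)$. With $\delta=q/2$, take $T$ from Lemma 2.2 and then $s_0$ from Lemma 2.3. Adding (5) and (6),

$$\|\theta(s+T)\|\le q\,(1+\|\theta(s)\|),\qquad s\ge s_0 .$$

By induction, for $s\in[s_0,s_0+T]$ and integers $k\ge0$,

$$\|\theta(s+kT)\|\le q^k\max_{s_0\le u\le s_0+T}\|\theta(u)\|+\frac q{1-q}.\tag{10}$$

The maximum is finite by continuity, so $\limsup_{u\to\infty}\|\theta(u)\|\le q/(1-q)$. Let $q\downarrow0$. ∎

*Remark:* The proof also gives uniformity in the initial condition. Apply (9) with $s=0$ and $n=1$ to each horizon up to $s_0+T$. This bounds the maximum in (10) by $C(1+\|\theta(0)\|)$, where $C$, $s_0$ and $T$ do not depend on $\theta(0)$. Thus, under (A1)–(A5),

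$$\lim_{t\to\infty}\ \sup_{\vartheta(0)\in\mathbb R^d}\frac{\|\vartheta(t)-\vartheta^*\|}{1+\|\vartheta(0)\|}=0 .$$

## III. Rates of convergence

The rate obtained in [11, Theorem 3.1] concerns a linear model:

**(A6)** $f(x,\xi)=Ax+\xi$, the signal $\boldsymbol\xi$ has time average zero, and every eigenvalue of $A$ has real part less than $-1$.

This result does not depend on Section II. The substitution used below is taken from [1, Lemma 4.4], and no novelty is claimed for it.

**Theorem 3.1:** *Suppose (A3) and (A6) hold and $a(t)=1/(1+t)$. Let $B=I+A$. For every initial condition,*

$$\limsup_{t\to\infty}\,t\|\vartheta(t)\|\le b_0\Big(1+\int_0^\infty\|e^{Bv}B\|\,dv\Big)<\infty .$$

*Proof:* Here $\bar f(x)=Ax$, so (A3) at $x=0$ shows that $\beta(t):=\int_0^t\xi(r)\,dr$ satisfies $\|\beta(t)\|\le b_0$. The function $z(t):=(1+t)\vartheta(t)-\beta(t)$ solves $\frac{d}{dt}z=(1+t)^{-1}B(z+\beta)$. With $u=\log(1+t)$,

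$$z(t)=e^{Bu}z(0)+\int_0^ue^{B(u-v)}B\,\beta(e^v-1)\,dv .$$

Since $B$ is Hurwitz, the first term vanishes in the limit, and the second is at most $b_0\int_0^\infty\|e^{Bv}B\|\,dv$ in norm. The result follows from $(1+t)\vartheta=z+\beta$. ∎

## IV. Conclusions

Under (A1)–(A5), convergence of QSA follows from the sum of the two inequalities (5) and (6). Ultimate boundedness, which precedes convergence in [1], [4], [11], becomes a consequence. The drift condition for the algorithm, the hitting-time argument and the second comparison with the averaged ODE are no longer needed.

The proof also uses less than is assumed:

(i) Assumption (A2) is needed only for $T=1$, and the Lipschitz condition on $V$ only through continuity and linear growth.

(ii) Compactness of the range of $\boldsymbol\xi$ is never used, nor is any bound on $f(0,\xi(t))$ beyond (A3).

(iii) The gain is never differentiated, so it may have jumps.

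## Appendix

### A. Gronwall's inequality

We use the following standard form (see, e.g., [2]). If $w$ is continuous and non-negative, and $w(r)\le c+\ell\int_s^rw(u)\,du$ on $[s,s+T]$, then $w(r)\le c\,e^{\ell(r-s)}$ on that interval.

Applied to (2), it gives $\|\Phi_u(x)-\Phi_u(y)\|\le e^{\ell u}\|x-y\|$. In particular $\Phi_u$ is continuous. When $\bar f(0)=0$, it also gives $\|\Phi_u(x)\|\le e^{\ell u}\|x\|$, and hence $\|\frac{d}{du}\Phi_u(x)\|\le\ell e^{\ell u}\|x\|$.

### B. Uniform attraction on a ball

Assume (A1) with $\vartheta^*=0$, and fix $R,\delta>0$. By Lyapunov stability there is $\eta>0$ such that $\|y\|<\eta$ implies $\|\Phi_v(y)\|\le\delta$ for all $v\ge0$. By attractivity, the open sets $\{x:\|\Phi_u(x)\|<\eta\}$, $u\ge0$, cover the compact ball $\|x\|\le R$. Choose a finite subcover, and let $u_0$ be its largest index. Then $\|\Phi_u(x)\|\le\delta$ whenever $u\ge u_0$ and $\|x\|\le R$. ∎
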